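# Local Indices under Individual Penalty Constraints: A Cube-Root Law for the Cost of Not Knowing the Other Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies discounted restless bandits in which each of $N$ arms has its own budget on expected penalty and at most $C$ arms are activated per step. We ask how much reward must be lost when every arm computes its index without knowing the other arms, as it does under the Penalty-Optimal Whittle (POW) index. We consider arms with diminishing returns, which include Markov channels and age-of-information sources. Without budgets, a myopic index loses at most a factor of two on such arms. With one budget per arm, we prove that the best possible factor is $\Theta((N/C)^{1/3})$, even for randomized indices with unlimited memory. A new Spread-and-Sprint index policy attains this order and meets every budget exactly in every finite system. For Markov channels, indices that ignore past service lose $\frac12\sqrt{N/C}+O(1)$. Indices that do not know $N/C$ lose an additional factor $(\log (N/C))^{1/3}$, up to doubly logarithmic terms. All results hold for every discount factor.

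## 1 Introduction

Index policies are popular in network scheduling because they are modular. Each user derives a priority from its own model, and the controller only sorts. Zamir and Hou [1] recently brought this design to restless bandits in which each user has an individual penalty constraint, such as an energy budget. Their POW index is computed from a single arm and need not be recomputed when the population changes.

Their analysis concerns a fixed point of the fluid dynamics, where one price summarizes the competition. The discounted problem itself has no such summary. A user with a budget must decide which opportunities to spend it on, and the right choice depends on when the other users want the resource. This raises a basic question: *how much reward does an individual budget force an index to lose, if the index cannot depend on the other arms?*

We answer it in terms of the load $\kappa=N/C$. An arm can protect itself against unknown congestion in two ways. It can *spread* its requests over many opportunities. It can also *sprint*, requesting every worthwhile opportunity until it has earned a target amount. A sprint may overspend heavily, but the constraint is in expectation, so a rare sprint is affordable. Spreading alone loses a factor of order $\kappa^{1/2}$. We show that the spreading problem also supplies the right target for the sprint, and that the combination loses only order $\kappa^{1/3}$. No local index does better.

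Our contributions are the following.

1. We formulate the worst-case ratio of local indices under individual budgets (Section 3).
2. We introduce the Spread-and-Sprint index policy, which needs neither indexability nor a global attractor (Section 4).
3. We prove that the best ratio lies between $\kappa^{1/3}/3$ and $24\kappa^{1/3}$ (Section 5).
4. We determine what is lost when an index ignores its service history or does not know the load (Section 6).

## 2 Related Work

The Whittle index [2] is asymptotically optimal for average reward under indexability and an attractor condition [3]. Later policies avoid these conditions, also for heterogeneous arms [4, 5], and near-optimal policies are known for discounted reward [6, 7]. They all solve a program involving the whole population. Ghosh et al. [7] show that the Whittle index can fail on indexable arms. Our lower bounds apply to every local index, on arms for which the Whittle index would be exactly optimal without budgets. We know of no earlier bound on the best ratio of local indices in the model of [1].

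Optimization by agents with partial views is studied in [8, 9, 10]. The closest work is that of Dobzinski, Nisan, and Oren [9]. They show that simultaneous randomized protocols with short messages approximate a matching on $n$ players within about $\sqrt n$, and no better. We borrow their device of hiding one private item among common ones. The square-root order in Theorem 2 parallels their result, and we add the sharp constant and an upper bound for general rewards and budgets. The cube-root law arises from service feedback and expected budgets, which their model does not have.

We also use several standard tools: surrogate local objectives [11], simulated copies of an arm [4], reward-to-cost thresholds [12], the correlation gap [13], and the greedy analysis for submodular functions [14].

## 3 System Model and Problem Formulation

There are $N$ independent arms, a capacity $1\le C\le N$, and a discount factor $\beta\in(0,1)$. Arm $n$ has a finite state space and a given initial distribution. It evolves as $s_{n,t+1}=f_n(s_{n,t},a_{n,t},\xi_{n,t})$, where $a_{n,t}\in\{0,1\}$ and the noise $\xi_{n,t}$ is i.i.d. over time. Its reward is $r_n(s,a)$ and its penalty is $a\,e_n(s)$, with $e_n\ge0$. Its budget is $b_n\ge0$, written $B_n/(1-\beta)$ in [1].

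$$
\begin{aligned}
\textbf{SYSTEM:}\quad \max\ & E\sum_{t\ge0}\sum_n\beta^t r_n(s_{n,t},a_{n,t})\\
\text{s.t. }& E\sum_{t\ge0}\beta^t a_{n,t}\,e_n(s_{n,t})\le b_n\quad\forall n,\\
&\sum_n a_{n,t}\le C\quad\forall t.
\end{aligned}
$$

We omit $n$ when discussing one arm. Action sequences may use any information that is independent of the current and future noise. Let $v(s)$ be the discounted reward of never activating from state $s$, and let

$$\Delta(s)=r(s,1)+\beta E\,v(f(s,1,\xi))-v(s)$$

be the benefit of a single activation. The conditional mean of $r(s_t,a_t)+\beta v(s_{t+1})-v(s_t)$ is $a_t\Delta(s_t)$. Summing gives

$$E\sum_t\beta^t r(s_t,a_t)-E\,v(s_0)=E\sum_t\beta^t a_t\Delta(s_t).\tag{1}$$

We call (1) the *gain* of the action sequence. OPT denotes the largest total gain in **SYSTEM** over all centralized, randomized, history-dependent policies.

**Definition 1** [Diminishing returns]. An arm has *diminishing returns* if $\Delta\ge0$ and the following holds. Whenever two action sequences $a\le a'$ generate states $s_t$ and $s'_t$ from the same initial state and noise,

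- (i) the gain of $a'$ is at least the gain of $a$;
- (ii) $\Delta(s'_t)\le\Delta(s_t)$ for all $t$;
- (iii) $e(s'_t)=e(s_t)$ for all $t$.

All arms below have diminishing returns. One example is an *uncontrolled* arm, whose transitions ignore the action and whose rewards satisfy $r(s,1)\ge r(s,0)$. It models a Markov channel with state-dependent rate and energy. Another is an age-of-information source whose success probability and energy depend on an uncontrolled channel. There, extra activations lower the age on every sample path, and $\Delta$ is nondecreasing in the age. This covers the remote sensing arms of [1].

**Definition 2** [Local index]. Under a *local rule*, each arm computes a real index from its own model, $\beta$, its own states and past actions, and private coins. The controller activates the arms with the $C$ largest positive indices, or all arms with positive indices if there are fewer. The rule is *load-aware* if it may also use $N$ and $C$, and *system-independent* otherwise. It is *feedback-free* if it does not use past actions.

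**Definition 3** [Feasibility and ratio]. A rule is *feasible* if it meets every budget in every system of the class considered. Let ALG be its total gain. Its *ratio* at $(N,C)$ is the smallest $\alpha$ such that $\mathrm{OPT}\le\alpha\,\mathrm{ALG}$ in all such systems with these values of $N$ and $C$.

The POW index is system-independent and feedback-free, but it is not feasible. Take $C=1$ and two one-state arms. The first has reward $a$, penalty $a$, and $B=1/2$. The second has reward $a/2$ and no penalty. Their POW indices are $1$ and $1/2$, so the first arm is always activated and spends twice its budget. This system meets the hypotheses of [1, Theorem 1], which therefore needs a further condition. We allow randomized indices and require feasibility explicitly.

## 4 The Spread-and-Sprint Index Policy

In all our rules, an arm either *requests* service, by reporting the index $\Delta(s_t)$, or reports $0$. The design problem is when to request.

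### 4.1 Spreading

A *plan* is a time-dependent randomized Markov policy for one arm that meets its budget. Its *profile* is

$$x(t,\lambda)=P\big(a_t=1,\ \Delta(s_t)>\lambda\big),\qquad\lambda>0.$$

Write $\langle h\rangle=\sum_t\beta^t\int_0^\infty h(t,\lambda)\,d\lambda$. By (1), the gain of a plan is $\langle x\rangle$.

The state-action probabilities of plans are exactly the nonnegative solutions of the linear flow equations and the budget inequality. The marginals of arm $n$ under an optimal centralized policy satisfy these conditions. They therefore define a plan, and the resulting profiles $y_n$ satisfy

$$\sum_n y_n\le C,\qquad\sum_n\langle y_n\rangle=\mathrm{OPT}.\tag{2}$$

Fix a continuous nonincreasing function $\psi:[0,1]\to[0,\infty)$, and let $\Psi(x)=\int_0^x\psi$. Each arm solves the concave program

$$\textbf{Spread-Arm-n:}\quad\max\ \langle\Psi(x)\rangle\ \text{ over all plans of arm }n.$$

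**Lemma 1.** *An optimal profile $x_n$ exists, and the profile $y$ of every plan of arm $n$ satisfies*

$$\langle y\,\psi(x_n)\rangle\le\Phi_n:=\langle x_n\psi(x_n)\rangle.\tag{3}$$

*Proof.* The feasible state-action probabilities form a convex set that is compact in the product topology. Profiles lie in $[0,1]$ and vanish for $\lambda\ge\max\Delta$, so the objective is continuous. Its derivative at $x_n$ in the direction $y-x_n$ is $\langle(y-x_n)\psi(x_n)\rangle$, which cannot be positive. ∎

An arm *spreads* by running its optimal plan on a shadow copy with the same initial state and noise. It requests whenever the shadow is active. Its real activations are a subset of the shadow's, so by (iii) it meets its budget.

For an uncontrolled arm, the shadow state is the real state. In general, an arm that cannot observe its noise draws a substitute from the conditional law given the observed transition. This leaves the joint law of noise, states, and actions unchanged, so we treat the noise as observed.

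Define

$$X=\sum_n x_n,\qquad F=\Big\langle\frac{CX}{C+X}\Big\rangle.$$

**Lemma 2.** *Suppose each arm independently chooses at time $0$ to spread with probability $p$, and otherwise requests in any manner. Then $\mathrm{ALG}\ge pF$.*

*Proof.* Let $Z(t,\lambda)$ count the indices above $\lambda$ at time $t$. By (1), $\mathrm{ALG}=\langle E\min(C,Z)\rangle$. Let $Z'$ count the spreading arms whose shadow is active in a state with $\Delta>\lambda$. By (ii), $Z\ge Z'$. Also, $Z'$ is a sum of independent Bernoulli variables with means $px_n$. Since $\min(C,k)\ge C(1-(1-1/C)^k)$ for integers $k\ge0$,

$$E\min(C,Z)\ge C\Big(1-\prod_n\big(1-\tfrac{px_n}{C}\big)\Big)\ge C\big(1-e^{-pX/C}\big)\ge\frac{CpX}{C+pX}\ge p\,\frac{CX}{C+X}.\qquad∎$$

### 4.2 Sprinting

Let $\rho_t=\beta^t\Delta(s_t)$ and $c_t=\beta^te(s_t)/b$. If $b=0$, set $c_t=\infty$ when $e(s_t)>0$ and $c_t=0$ otherwise, with $0\cdot\infty=0$. The budget now reads $E\sum_ta_tc_t\le1$. Comparing any action sequence with the idle one in (iii) shows that $c_t$ does not depend on the actions.

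An arm *sprints* with target $D>0$ and price $\mu>0$ by requesting at time $t$ exactly when

$$\mu c_t\le\min(\rho_t,D)\qquad\text{and}\qquad\sum_{u<t}a_u\rho_u<D.\tag{4}$$

The activations that leave the arm below its target cost at most $D/\mu$ in total. There is at most one further activation, and it costs at most $D/\mu$. Hence, on every sample path,

$$\sum_ta_tc_t\le2D/\mu.\tag{5}$$

### 4.3 The Policy

> **Algorithm 1** (Spread-and-Sprint, for arm $n$). Let $R=\kappa^{1/3}$.
>
> 1. Solve **Spread-Arm-n** with $\psi(x)=1/(x+1/\kappa)$ and compute $\Phi_n$.
> 2. Draw one mode at time $0$:
>    - with probability $1/2$, spread;
>    - with probability $1/(2R)$, sprint with $D=\Phi_n/(2R)$ and $\mu=\Phi_n/R^2$;
>    - otherwise, never request.

If $\psi>0$ and $\Phi_n=0$, then (3) shows that every plan of the arm has zero gain. In that case a sprint makes no requests.

By (5), a sprint in Algorithm 1 costs at most $R$ budgets. The expected cost is at most $\frac12+\frac1{2R}\cdot R=1$. The policy is therefore feasible, whatever the other arms do.

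## 5 Order Optimality of the Spread-and-Sprint Index Policy

We analyze the policy with general parameters, which we reuse in Section 6.

**Lemma 3.** *Let $\psi(x)=1/(x+\delta)$ with $\delta\ge1/\kappa$, and let $\gamma,\varepsilon>0$. Suppose each arm independently draws a mode at time $0$. It spreads with probability $p>0$. It sprints with probability $q>0$, using $D_n=\Phi_n/\gamma$ and $\mu_n=\varepsilon D_n$. Otherwise it requests in any manner. Then*

$$\mathrm{OPT}\le\Big[\frac4q+\frac4{3p}\Big(\gamma+1+\delta\kappa+\frac{2\varepsilon\kappa}{\gamma}\Big)\Big]\mathrm{ALG}.$$

*Proof.* We split the optimal policy's activations of each arm into three kinds. Those with a poor reward-to-cost ratio contribute little. Those made before the arm's gain passes $D_n$ are paid for by the sprint. The rest are rare, by Markov's inequality, and this lets spreading pay for them. Appendix A gives the complete argument. ∎

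By (5), feasibility is ensured by taking $\varepsilon$ of order $q$. The three main terms then have orders $1/q$, $\gamma$, and $q\kappa/\gamma$. Their product is $\kappa$, which explains the cube root. Our main result is that this balance cannot be improved.

**Theorem 1.** *For every $\beta\in(0,1)$ and $N\ge C\ge1$, Algorithm 1 is feasible and has ratio at most $24\kappa^{1/3}$. Every feasible load-aware local rule has ratio at least $\kappa^{1/3}/3$, even on uncontrolled arms.*

*Proof.* Apply Lemma 3 with $p=1/2$, $q=1/(2R)$, $\gamma=2R$, $\varepsilon=2/R$, and $\delta=1/\kappa$. The ratio is at most $8R+\frac83(4R+2)\le24R$.

For the lower bound, each arm has one useful time slot, drawn from $d$ candidates, and can afford to use it only with probability $1/d$. One candidate is uncongested, but the arm cannot tell which. Appendix B gives the construction and the calculation. ∎

The polynomial loss is caused by the budgets. Without them, always requesting is exactly optimal for uncontrolled arms, and it has ratio at most $2$ for all arms with diminishing returns (see the end of Appendix A).

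## 6 Indices with Less Information

The POW index uses neither past service nor the load. We now determine the cost of each restriction.

### 6.1 Indices without Feedback

**Theorem 2.** *For uncontrolled arms, every $\beta\in(0,1)$, and all $N\ge C\ge1$, the best ratio of a feasible, load-aware, feedback-free rule lies between $\frac12\sqrt\kappa-\frac14$ and $\frac12\sqrt\kappa+3$.*

*Proof.* For the upper bound, every arm spreads with $\psi(x)=(1-\frac12\sqrt\kappa\,x)^+$. For the lower bound, all $d$ candidate slots are useful and the arm can afford one. Both calculations are in Appendix C. ∎

The lower bound covers every feasible index, deterministic or randomized, that is a function of the arm's model and current state.

### 6.2 Indices without Knowledge of the Load

**Theorem 3.** *Fix $\beta\in(0,1)$. There is a feasible system-independent rule whose ratio, for $\kappa\ge16$, is*

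$$O\big((\kappa\log\kappa)^{1/3}(\log\log\kappa)^2\big),$$

*with an absolute implied constant. Conversely, for every feasible system-independent rule and every $C$, there are infinitely many $N$ at which its ratio on uncontrolled arms is at least $\frac1{11}(\kappa\log_2\kappa)^{1/3}$.*

*Proof.* One spreading plan serves all loads between $K$ and $K^{3/2}$, while logarithmically many sprints share the budget. The lower bound presents one stage per possible load, with the most expensive first, and so forces the budget to be shared. Appendix D proves both parts. ∎

### 6.3 Scope of the Lower Bounds

The lower bounds survive the fluid scaling of [1]. Replacing every arm by $k$ copies and $C$ by $kC$ multiplies our bounds on both ALG and OPT by $k$. Each construction draws from finitely many base systems, so one of them is hard for infinitely many $k$.

Revealing the multiplier $\lambda^*$ of the relaxed capacity constraint in [1] does not help either. If each construction is preceded by enough rewardless steps, that constraint is slack and $\lambda^*=0$ in every system used.

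Our constructions scale rewards and penalties by $\beta^{-t}$ over a finite horizon $T$. When $\beta^T$ is close to $1$, this scaling can be dropped at negligible cost. The instances for Theorems 1 and 2 then have rewards in $\{0,1\}$ and plain activation limits, after a change of units.

The hard instances are nonstationary. In those for Theorems 1 and 3, a single activation can cost more than the whole budget, which a constraint in expectation permits.

## 7 Conclusion

For arms with diminishing returns, one budget per arm raises the cost of using a local index from a constant to $\Theta((N/C)^{1/3})$. The Spread-and-Sprint policy attains this order while meeting all budgets exactly. On uncontrolled arms, service feedback lowers the exponent from $1/2$ to $1/3$, and ignorance of the load provably adds a logarithmic factor. The leading constant in Theorem 1 and the doubly logarithmic gap in Theorem 3 remain open. Our upper bounds do not cover minimum-service constraints.

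## A Proof of Lemma 3

Run an optimal centralized policy alongside the rule, on the same initial states and noise, with its own independent coins. Stars denote its actions and states, and $\rho^*_t=\beta^t\Delta(s^*_t)$. The costs $c_t$ are the same in both runs. The starred run is independent of the modes drawn by the rule.

Fix an arm and let $V=E\sum_ta^*_t\rho^*_t=\langle y\rangle$. Arms with $V=0$ contribute nothing to OPT, so assume $V>0$. Then $\Phi>0$ by (3). Call a starred activation at time $t$

- *wasteful* if $\rho^*_t<\mu c_t$;
- *early* if it is not wasteful and $\sum_{u\le t}a^*_u\rho^*_u\le D$;
- *late* otherwise.

Write $V=V^{\rm w}+V^{\rm e}+V^{\rm l}$ for the corresponding expected gains.

**Wasteful activations.** The budget gives

$$V^{\rm w}\le\mu\,E\sum_ta^*_tc_t\le\mu.\tag{6}$$

**Late activations.** Let $y'(t,\lambda)$ be the probability of a late activation at $t$ with $\Delta(s^*_t)>\lambda$. Then $V^{\rm l}=\langle y'\rangle$ and $y'\le y$. A late activation requires $\sum_ta^*_t\rho^*_t>D$, so Markov's inequality gives $y'\le V/D$.

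Put $\tau=V/\Phi$, so that $y'\le\gamma\tau$. Since $(1-x/\tau)^+(x+\delta)\le\tau/4+\delta$,

$$y'=y'\min(1,x/\tau)+y'(1-x/\tau)^+\le\min(y,\gamma x)+\Big(\frac\tau4+\delta\Big)\frac{y}{x+\delta}.$$

Integrating and applying (3),

$$V^{\rm l}\le\langle\min(y,\gamma x)\rangle+V/4+\delta\Phi.\tag{7}$$

**Early activations.** Let $E'$ denote expectation conditional on this arm drawing the sprint in the statement. This conditioning does not change the law of the starred run.

Let $G=\sum_ta_t\rho_t$ under the rule. Let $P_t$ be the smallest activated index at time $t$ if $C$ arms are activated, and $0$ otherwise. A refused request satisfies $\rho_t\le\beta^tP_t$.

Set $h_t=1$ if there is an early activation at $t$ and $\sum_{u<t}a_u\rho_u<D$, and set $h_t=0$ otherwise. Early activations with $h_t=0$ occur only when $G\ge D$, and all early activations together gain at most $D$. Hence

$$V^{\rm e}\le E'G+E'\sum_th_t\rho^*_t.$$

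We now treat $h$ and $a\vee h$ as action sequences for this arm. Under $E'$,

$$E'\sum_th_t\rho^*_t\ \le\ \text{gain of }h\ \le\ \text{gain of }a\vee h\ \le\ E'\sum_t(a_t\vee h_t)\rho_t.\tag{8}$$

The first step is (ii) for $h\le a^*$. The second is (i). The third is (ii) for $a\le a\vee h$.

Suppose $h_t=1$ and $a_t=0$. Then $\mu c_t\le\rho^*_t\le D$, and the sprint has not reached its target. By (4), either $\rho_t<\mu c_t$ or the arm made a request that was refused. In both cases $\rho_t\le\mu c_t+\beta^tP_t$.

Use $h\le a^*$, the budget, and the bound $E'Y\le EY/q$ for $Y\ge0$. This gives

$$V^{\rm e}\le\mu+\frac1qE\Big[2G+\sum_t\beta^ta^*_tP_t\Big].\tag{9}$$

**Summing over arms.** By (1), $\sum_nEG_n=\mathrm{ALG}$. Also $\sum_na^*_{n,t}P_t\le CP_t$, which is at most the sum of the activated indices at time $t$. The last terms in (9) therefore sum to at most $3\,\mathrm{ALG}/q$.

By (2),

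$$\sum_n\min(y_n,\gamma x_n)\le\min(C,\gamma X)\le(\gamma+1)\frac{CX}{C+X}.$$

By concavity and $N\delta\ge C$,

$$\sum_n\frac{x_n}{x_n+\delta}\le\frac{NX}{X+N\delta}\le\kappa\,\frac{CX}{C+X},$$

so $\sum_n\Phi_n\le\kappa F$. Adding (6), (7), and (9), with $\mu_n=\varepsilon\Phi_n/\gamma$, yields

$$\frac34\,\mathrm{OPT}\le\frac3q\,\mathrm{ALG}+\Big(\gamma+1+\delta\kappa+\frac{2\varepsilon\kappa}\gamma\Big)F.$$

Lemma 2 gives $F\le\mathrm{ALG}/p$, which proves the claim. ∎

If there are no budgets and every arm always requests, then (8) with $h=a^*$ gives $V\le E[G+\sum_t\beta^ta^*_tP_t]$. Summing shows that $\mathrm{OPT}\le2\,\mathrm{ALG}$, as stated in Section 5.

## B Proof of the Lower Bound in Theorem 1

We give a construction with $L$ stages. Theorem 1 uses $L=1$, and Appendix D uses the general case.

**Isolating an arm.** A *mute* arm has one state, no reward, $e=1$, and $b=0$. Under a feasible rule it almost surely never reports a positive index, since otherwise some arm would be activated in a system of mute arms. Call an arm *isolated* if the other $N-1$ arms are mute. An isolated arm is activated whenever its index is positive.

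**The arms.** Fix positive integers $d_1,\dots,d_L$ and $m$. Divide the first $T=m\sum_kd_k$ time slots into $L$ consecutive stages. Stage $k$ consists of $d_k$ frames of $m$ slots each. A *pattern* $z$ selects one slot in every frame.

The arm with pattern $z$ has budget $1$. Its state consists of a clock, which stops at $T$, and frames $J_1,\dots,J_L$ drawn at time $0$. Each $J_k$ is uniform among the frames of stage $k$, independently of the others.

An activation at a time $t$ in stage $k$ has penalty $\beta^{-t}d_k$. Its reward is $\beta^{-t}/d_k$ if $t$ is the slot of $z$ in frame $J_k$. All other rewards and penalties are zero. This arm is uncontrolled.

**What feasibility implies.** Let $\sigma$ be the first time at which the arm reports a positive index when it has never been activated. It is a function of $z$, the $J_k$, and the arm's coins, and it does not depend on the other arms. In no system is the arm activated before $\sigma$.

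Let $\pi_k$ be the probability that $\sigma$ falls in stage $k$ when $z$ is uniform. An isolated arm is activated at time $\sigma$. Averaging its budget constraint over $z$ gives

$$\sum_kd_k\pi_k\le1.\tag{10}$$

**The random system.** Fix a stage $\ell$. Write $d=d_\ell$ and $\Pi_\ell=\sum_{k\le\ell}\pi_k$. Draw a uniform *common* pattern $w$. Independently for each arm $n$, draw a uniform frame $j_n$ of stage $\ell$, and obtain $z_n$ from $w$ by redrawing the slot in frame $j_n$ uniformly. Call the redrawn slot the arm's *private* slot. Each $z_n$ is uniform and independent of $j_n$.

The slots of $w$ yield total discounted reward at most $\sum_kd_k\cdot C/d_k=LC$. Arm $n$ can earn elsewhere only at its private slot. This requires that $J_{n,\ell}=j_n$ and that $\sigma_n$ fall no later than stage $\ell$. By the independence just noted, this event has probability $\Pi_\ell/d$, and the reward is then $1/d$. Averaging over the random system,

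$$E\,\mathrm{ALG}\le LC+N\Pi_\ell/d^2.\tag{11}$$

A centralized policy can activate arm $n$ at its private slot whenever $J_{n,\ell}=j_n$ and no other arm has the same private slot. It activates at most one arm per step, and each arm's expected discounted penalty is at most $d\cdot(1/d)=1$. A private slot is shared with probability at most $N/m$. Therefore

$$E\,\mathrm{OPT}\ge(1-N/m)\,N/d^2.\tag{12}$$

The ratio of the rule is at least $E\,\mathrm{OPT}/E\,\mathrm{ALG}$.

**Choice of parameters.** Take $L=1$ and $d=\lfloor\kappa^{1/3}\rfloor\ge\kappa^{1/3}/2$. By (10), $\Pi_1\le1/d$. Letting $m\to\infty$, the ratio is at least

$$\frac{N/d^2}{C+N/d^3}=\frac1{d^2/\kappa+1/d}\ge\frac{\kappa^{1/3}}3.\qquad∎$$

## C Proof of Theorem 2

**Upper bound.** Let $\gamma=\sqrt\kappa/2$, and let every arm spread with $\psi(x)=(1-\gamma x)^+$. This rule is feasible, and on uncontrolled arms it is feedback-free.

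Write $y_n=y_n\min(1,\gamma x_n)+y_n\psi(x_n)$. We have $y_n\le1$, $x\psi(x)\le\min(x,1/(4\gamma))$, and $N/(4\gamma)=\gamma C$. Hence (2) and (3) give

$$\mathrm{OPT}\le\big\langle\min(C,\gamma X)+\min(X,\gamma C)\big\rangle.$$

For $u=X/C>0$, the integrand divided by $CX/(C+X)$ equals

$$\min(1,\gamma u)+\min(1,\gamma/u)+\min(u,\gamma)+\min(1/u,\gamma).$$

One of $u$ and $1/u$ is at most $1$, so this sum is at most $\gamma+3$. Lemma 2 with $p=1$ now gives $\mathrm{OPT}\le(\gamma+3)\,\mathrm{ALG}$.

**Lower bound.** Use one stage with $d$ frames, and modify the arms of Appendix B as follows. The state is only the clock, and the budget is $1$. Every activation before $T$ has discounted penalty $1$. An activation at any of the $d$ slots of $z$ has discounted reward $1$.

Let $\theta_j(z)$ be the probability that the index is positive at the slot of $z$ in frame $j$. For a feedback-free rule, it does not depend on the other arms. Feasibility for an isolated arm gives $\sum_j\theta_j(z)\le1$.

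Draw the random system as before. The common slots yield at most $dC$. The private slot of arm $n$ yields at most $E\,\theta_{j_n}(z_n)\le1/d$, because $j_n$ is independent of $z_n$. Thus $E\,\mathrm{ALG}\le dC+N/d$. Serving the unshared private slots gives $E\,\mathrm{OPT}\ge(1-N/m)N$.

Take $d=\lceil\sqrt\kappa\rceil$ and let $m\to\infty$. The ratio is at least $\kappa/(2\sqrt\kappa+1)\ge\frac12\sqrt\kappa-\frac14$. ∎

## D Proof of Theorem 3

**Upper bound.** Each arm first draws an integer $i\ge0$ with probability $w_i=1/((i+1)(i+2))$. It sets

$$K=2^{(3/2)^i},\qquad\delta=1/K,\qquad L=\lceil\log_2K\rceil,\qquad R_j=2^j(KL)^{1/3}\quad(0\le j<L).$$

It then solves **Spread-Arm-n** with $\psi(x)=1/(x+\delta)$. With probability $1/2$ it spreads. For each $j$, with probability $1/(4R_j)$, it sprints with the target and price of Lemma 3 for $\gamma=R_j$ and $\varepsilon=L/R_j$. Otherwise it never requests.

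The sprint probabilities sum to at most $1/2$. By (5), each of the $L$ sprints adds at most $\frac1{4R_j}\cdot\frac{2R_j}L=\frac1{2L}$ to the expected cost given $i$. The rule is therefore feasible, and it uses neither $N$ nor $C$.

Given $\kappa\ge16$, choose $i$ with $K\le\kappa<K^{3/2}$, and then $j$ with $8^jK\le\kappa<8^{j+1}K$. Then $j<L$ and $R_j^3\le\kappa L<8R_j^3$. Moreover,

$$\delta\ge1/\kappa,\qquad\delta\kappa\le\kappa^{1/3}\le2R_j,\qquad\varepsilon\kappa/\gamma=\kappa L/R_j^2\le8R_j.$$

Lemma 3 applies with $p=w_i/2$ and $q=w_i/(4R_j)$, and gives ratio $O(R_j/w_i)$. Since $L=O(\log\kappa)$ and $i=O(\log\log\kappa)$, this is the stated bound.

**Lower bound.** Fix $C$ and $L$. Use Appendix B with $d_k=2^{L-k}$ and $m=2L^28^LC$. The rule is system-independent, so the probabilities $\pi_k$ do not depend on $N$. By (10),

$$\sum_\ell d_\ell\Pi_\ell=\sum_k\pi_k\sum_{\ell\ge k}d_\ell\le2\sum_kd_k\pi_k\le2.$$

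Some stage $\ell$ therefore has $\Pi_\ell\le2/(Ld)$, where $d=d_\ell$.

Now choose $N=L^2d^3C$, so that $N\le m/2$. Equations (11) and (12) give

$$E\,\mathrm{ALG}\le3LC,\qquad E\,\mathrm{OPT}\ge L^2dC/2.$$

The ratio is at least $Ld/6=(\kappa L)^{1/3}/6$. Since $\kappa\le L^28^L\le32^L$, we have $L\ge\frac15\log_2\kappa$, and the ratio is at least $\frac1{11}(\kappa\log_2\kappa)^{1/3}$. Finally, $\kappa\ge L^2$, so letting $L$ grow produces infinitely many such $N$. ∎
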